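# A Trichotomy for Approximate Causal Unit Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unit selection asks for the individuals, or units, that maximize a causal objective function on a structural causal model. For linear combinations of counterfactual probabilities, the problem reduces to Reverse-MAP on an *objective model*, and it is $\mathrm{NP}^{\mathrm{PP}}$-complete, like MAP. We ask which objective functions have objective models, and how hard they are to optimize, when a small additive error is tolerated. We answer both questions for bounded semialgebraic functions of counterfactual probabilities, which fall into three classes. Functions that tolerate absolute errors in their arguments have objective models without evidence, and their optimization is complete for promise-$\mathrm{MA}$. Functions that tolerate only relative errors need evidence. Optimizing any one of them is equivalent to approximate Reverse-MAP and is $\Sigma_2^p$-hard. All other functions have no objective model, and they are $\#\mathrm P$-hard to approximate even for a single unit. Unless the polynomial hierarchy collapses, approximate MAP therefore captures exactly the first class, and approximate Reverse-MAP exactly the first two.

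**Keywords:** unit selection, Reverse-MAP, counterfactual reasoning, approximation complexity

## 1. Introduction

Causal models allow us to score individuals by how they would respond to actions. A company may score a customer by the probability $\Pr(y_x,y'_{x'})$ of renewing a subscription if and only if encouraged. A court may score a claim by the probability of necessity $\Pr(y'_{x'}\mid x,y)$, that a harm would have been avoided without the exposure. A clinic may score a patient by the effect of one drug relative to the effect of another. All three scores can be computed exactly from a fully specified structural causal model (SCM), but they react differently to error. The first needs probabilities to a few decimal places, and the second needs them to a few significant digits. For the third, no fixed number of digits suffices.

Li and Pearl (2019) introduced *unit selection*, the problem of finding the individuals with the best counterfactual score. Huang and Darwiche (2023) gave its first computational treatment. They allow a causal objective function to be any expression in causal probabilities, and then treat linear combinations of conditional counterfactual probabilities. They encode such a combination as one conditional probability on an *objective model*. Unit selection then becomes *Reverse-MAP*, which maximizes over variables behind the conditioning bar. They prove that both problems are $\mathrm{NP}^{\mathrm{PP}}$-complete, as is classical MAP (Park and Darwiche, 2004). Later work solves Reverse-MAP on arithmetic circuits and treats partially specified models (Huang and Darwiche, 2024, 2026).

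Huang and Darwiche regard Reverse-MAP as closer to unit selection than MAP is, but exact complexity cannot tell the three problems apart. It is also unclear how far objective models extend beyond linear combinations. We show that both matters have a sharp answer once a small error is allowed.

| Class | The score tolerates | Approximate objective model | Approximate unit selection |
|---|---|---|---|
| I | absolute error | exists without evidence | promise-$\mathrm{MA}$-complete |
| II | only relative error | exists, and needs evidence | equivalent to approximate Reverse-MAP; $\Sigma_2^p$-hard |
| III | neither | does not exist | $\#\mathrm P$-hard; $\mathrm{NP}^{\mathrm{PP}}$-complete if the score is discontinuous |

The three scores above belong to Classes I, II and III, respectively.

Existing work on approximation has focused on marginals and MAP. Dagum and Luby (1993) showed that evidence makes additive approximation of marginals NP-hard. MAP is NP-hard to approximate even on polytrees (Park and Darwiche, 2004), but a randomized algorithm with an NP oracle can approximate it on any network (Xue et al., 2016; Fremont et al., 2017). The computational power of conditioning was studied by Han et al. (1997) and O'Donnell and Say (2018). Our $\Sigma_2^p$-hardness of Reverse-MAP simply adds a quantifier to the idea of Dagum and Luby. The main contributions are the characterization of objective models and the hardness of *every* score in each class.

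Objective models are also related to Bernoulli factories, which simulate a function of an unknown distribution exactly from samples (Keane and O'Brien, 1994; Mossel and Peres, 2005; Morina et al., 2022). We borrow their use of rejection to sample monomials. Our concern is uniform approximation, including near the boundary of the probability simplex, where ratios are singular.

We review counterfactual events in Section 2 and define our objective functions in Section 3. Section 4 characterizes the functions that have objective models, Section 5 gives the complexity classification, and Section 6 concludes. The longer proofs are in the appendix.

## 2. Response Types on Structural Causal Models

An SCM is a directed acyclic graph over finite variables. Its roots are *exogenous* and have independent rational distributions. Every other variable is *endogenous* and is a function of its parents, given by a table. The event $\mathbf y_{\mathbf x}$ says that $\mathbf Y=\mathbf y$ when the equations of $\mathbf X$ are replaced by the constants $\mathbf x$. We fix a set $\mathbf U$ of exogenous *unit variables*. Their instantiations $\mathbf u$ are *units*, and we assume that each has positive probability.

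A *counterfactual event* is a Boolean combination of events $\mathbf y_{\mathbf x}$ on endogenous variables, where $\mathbf X$ may be empty. Throughout, we fix mutually exclusive counterfactual events $\tau_1,\dots,\tau_k$, called *types*, such that some SCM gives all of them positive probability. The standard example has four types: responder, always-taker, always-denier and contrarian. Splitting each by the treatment actually received gives eight types, which suffice for the probability of necessity.

The *profile* of a unit is
$$p(\mathbf u)=\big(\Pr(\tau_1\mid\mathbf u),\dots,\Pr(\tau_k\mid\mathbf u)\big).$$
Let $\Delta=\{p: p_i>0,\ \sum_i p_i=1\}$. An SCM is *admissible* if all profiles lie in $\Delta$. Positivity makes all conditional probabilities of types well defined. Assumptions such as monotonicity are expressed by omitting types from the list.

We use two constructions. First, the types mention a fixed number of interventions. A parallel worlds model (Avin et al., 2005) with that many worlds can therefore be given a variable $T$ that reports which type occurs. We call the result the *type model* of the SCM.

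Second, a *sampler* is a Boolean circuit that reads a unit and independent random inputs with rational distributions, and outputs an index $T\in\{1,\dots,k\}$. Every sampler yields, in polynomial time, an SCM whose profile is the distribution of $T$. To see this, take a fixed SCM in which all types are possible, and choose for each $\tau_i$ an exogenous instantiation at which it occurs. Make those exogenous variables functions of $T$, so that $T=i$ selects the $i$th instantiation. The interventions do not affect $T$, so $\tau_i$ occurs exactly when $T=i$. Our hardness proofs only need to describe samplers.

## 3. Causal Objective Functions and Approximate Unit Selection

A set is *semialgebraic* if it is described by a finite Boolean combination of polynomial inequalities with rational coefficients. A function is semialgebraic if its graph is. This covers expressions built from arithmetic, roots, minima, maxima and case distinctions.

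**Definition 1 (Score).** A *score* is a nonconstant semialgebraic function $\Phi:\Delta\to[0,1]$ such that each value $\Phi(p)$ is a limit of values at points of continuity that converge to $p$. Its objective function is $L(\mathbf u)=\Phi(p(\mathbf u))$.

Any bounded function can be rescaled to $[0,1]$. The condition on limits only rules out arbitrary values on lower-dimensional sets, such as the set where a denominator vanishes. The score is fixed, and all constants and polynomials below may depend on it.

**Definition 2 (Gap Problems).** Both problems receive rationals $0\le a<b\le1$, with $\lceil 1/(b-a)\rceil$ in unary.

- *Gap-US$(\Phi)$:* given an admissible SCM, distinguish $\max_{\mathbf u}L(\mathbf u)\ge b$ from $\max_{\mathbf u}L(\mathbf u)\le a$.
- *Gap-RMAP:* given an SCM and evidence $\mathbf e_1,\mathbf e_2$ with $\Pr(\mathbf u,\mathbf e_2)>0$ for all $\mathbf u$, make the same distinction for $\max_{\mathbf u}\Pr(\mathbf e_1\mid\mathbf u,\mathbf e_2)$.

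These are promise problems, and we prefix promise classes by "pr". Reductions are deterministic, polynomial-time and many-one unless stated otherwise.

Extend $\Phi$ to all positive vectors by $\Phi(p)=\Phi(p/\sum_i p_i)$. Write $p\approx_\delta q$ if every ratio $p_i/q_i$ lies between $1/(1+\delta)$ and $1+\delta$, and put
$$\omega(\delta)=\sup\{|\Phi(p)-\Phi(q)|: p\approx_\delta q\}.$$

**Definition 3 (Stability).** A score is *absolutely stable* if it is uniformly continuous on $\Delta$, and *relatively stable* if $\omega(\delta)\to0$ as $\delta\to0$. It is in *Class I* if it is absolutely stable, in *Class II* if it is relatively but not absolutely stable, and in *Class III* otherwise.

Absolute stability implies relative stability, which implies continuity. Relative stability is uniform continuity in the distance of Chan and Darwiche (2005). Both notions are first-order statements about the reals, so the class of a score is decidable from its formula.

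We first classify the objective functions of Huang and Darwiche (2023), allowing also counterfactual evidence.

**Proposition 4.** *Suppose a score is a linear combination of conditional probabilities $\Pr(\mathcal A\mid\mathcal B)$, where $\mathcal A$ and $\mathcal B$ are sets of types. It is in Class I if it is affine on $\Delta$, and in Class II otherwise.*

*Proof.* Each conditional probability is relatively stable, and affine functions are absolutely stable. Collect the terms with the same $\mathcal B$ into one term. If the score is not affine, some proper subset $\mathcal B$ of the types has a nonconstant term. Choose a minimal such set.

Send the coordinates in $\mathcal B$ to zero in fixed proportions, while the others converge to fixed positive values. By minimality, the denominator of every other nonconstant term stays away from zero, so its limit does not depend on the proportions. The term of $\mathcal B$ does depend on them. The score thus has no limit at this boundary point and is not uniformly continuous. ∎

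The benefit function of Li and Pearl is therefore in Class I, as are maxima and minima of linear functions. The probability of necessity is in Class II. So is the probability of being a responder given that one is not a contrarian. A truncated ratio of two average effects jumps where its denominator changes sign, so it is in Class III.

Causal assumptions can change the class. The Wald ratio of an instrument, truncated to $[-1,1]$, has denominator $\Pr(\text{complier})-\Pr(\text{defier})$ and is in Class III. If defiers are excluded, it is the average effect among compliers (Imbens and Angrist, 1994), which is in Class II.

## 4. Which Objective Functions Have Objective Models

The objective model of Huang and Darwiche joins several copies of a counterfactual model at their unit variables, and combines them through a mixture variable. We allow the copies to be combined in any way.

**Definition 5 (Objective Model).** An *objective model of order $n$* is obtained from an SCM as follows.

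1. Take $n$ copies of its type model that share only $\mathbf U$. Let $T_1,\dots,T_n$ be their type variables.
2. Add a circuit, independent of the SCM, that reads $T_1,\dots,T_n$ and new exogenous variables and defines two events $e_1,e_2$, where $e_2$ is possible.

The model *computes* the function $\Psi$ with $\Psi(p(\mathbf u))=\Pr(e_1\mid\mathbf u,e_2)$. It is *evidence-free* if $e_2$ always holds.

For a convex combination of conditional probabilities, take one copy per term. Let $e_2$ assert all the evidence, and let $e_1$ assert the outcome in the copy chosen by the mixture variable. This recovers the original construction.

**Theorem 6.** *A score $\Phi$ is relatively stable if and only if, for every $\epsilon>0$, some objective model computes a function within $\epsilon$ of $\Phi$ on all of $\Delta$. It is absolutely stable if and only if these models can be chosen evidence-free. In both cases, the circuit can be built in time polynomial in $1/\epsilon$.*

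A Class II score cannot be estimated from sampled types, since the relevant types may be arbitrarily rare. We show that it can always be estimated from a suitable conditional distribution.

Let $V$ be a finite set of exponent vectors of equal degree. For $\nu\in V$, write $p^\nu=\prod_i p_i^{\nu_i}$ and define
$$\pi_\nu(p)=\frac{p^\nu}{\sum_{\mu\in V}p^\mu}.$$
These are the coordinates used for toric patches (Krasauskas, 2002). Below, (S1)–(S5) refer to standard facts listed in Appendix A, and all norms are maximum norms.

**Lemma 7.** *If $\Phi$ is relatively stable, there are a set $V$ and a constant $\gamma>0$ such that, for all small $\delta$,*
$$\|\pi(p)-\pi(q)\|\le\delta\quad\Longrightarrow\quad|\Phi(p)-\Phi(q)|\le\delta^\gamma .$$

*Proof.* By (S5), some nonzero polynomial $F$ satisfies $F(p,\Phi(p))=0$ for all positive $p$. Since $\Phi$ is invariant under scaling, each part of $F$ that is homogeneous in $p$ satisfies the same identity. We may thus write
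$$F(p,y)=\sum_{\nu\in V}f_\nu(y)\,p^\nu,$$
where the $\nu$ have equal degree and all $f_\nu$ are nonzero. This defines $V$.

By (S1) and (S3), it suffices to prove that $\sup\{|\Phi(p)-\Phi(q)|:\|\pi(p)-\pi(q)\|\le\delta\}$ tends to zero with $\delta$. Suppose it does not. By compactness, there are sequences $p^{(j)},q^{(j)}$ whose images under $\pi$ converge to the same distribution $\pi^*$, and whose scores converge to values $y_1<y_2$.

Choose $\delta$ with $\omega(\delta)<(y_2-y_1)/4$. The polynomial
$$F^*(\lambda,y)=\sum_{\nu\in V}\pi^*_\nu\,\lambda^\nu f_\nu(y)$$
is nonzero. We can therefore fix $\lambda\approx_\delta(1,\dots,1)$ such that $F^*(\lambda,\cdot)$ is nonzero.

Let $y$ be in the middle third of $[y_1,y_2]$. With products and powers taken coordinatewise, we have $\Phi(\lambda p^{(j)})<y<\Phi(\lambda q^{(j)})$ for large $j$. By continuity, $\Phi(\lambda r^{(j)})=y$ for some
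$$r^{(j)}=(p^{(j)})^{1-s_j}(q^{(j)})^{s_j},\qquad 0\le s_j\le1.$$
The coordinates of $\pi(r^{(j)})$ are proportional to $\pi_\nu(p^{(j)})^{1-s_j}\pi_\nu(q^{(j)})^{s_j}$. Each of these numbers lies between $\pi_\nu(p^{(j)})$ and $\pi_\nu(q^{(j)})$, so $\pi(r^{(j)})\to\pi^*$.

Divide the identity $F(\lambda r^{(j)},y)=0$ by $\sum_\nu(r^{(j)})^\nu$ and take the limit. This gives $F^*(\lambda,y)=0$ for a whole interval of values $y$, a contradiction. ∎

*Proof of Theorem 6.* An objective model of order $n$ computes a ratio $\Psi$ of homogeneous polynomials of degree $n$ with nonnegative coefficients. Hence $p\approx_\delta q$ implies $|\Psi(p)-\Psi(q)|\le(1+\delta)^{2n}-1$. An evidence-free model computes a polynomial, which is uniformly continuous on $\Delta$. Both kinds of stability pass to uniform limits. This proves the two "if" directions.

Now let $\Phi$ be relatively stable, take $V$ and $\gamma$ from Lemma 7, and let $d$ be the common degree. One *round* uses $d$ copies of the type model and a mixture variable $H$ that is uniform on $V$. When $H=\nu$, the round succeeds if the $d$ types spell a fixed word with $\nu_i$ occurrences of each $i$. This has probability $p^\nu$. Conditioned on success, $H$ therefore has distribution $\pi(p)$.

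Choose a small $\delta$ with $(2\delta)^\gamma\le\epsilon/3$ and $1/\delta$ polynomial in $1/\epsilon$. Run $O(\delta^{-2}\log(2/\epsilon))$ independent rounds, and let $e_2$ say that all of them succeed. Given $e_2$, the mixture variables are independent samples from $\pi(p)$. By Hoeffding's inequality, their empirical distribution $\hat\pi$ is within $\delta$ of $\pi(p)$ with probability at least $1-\epsilon/3$. In that event,
$$\psi(\hat\pi)=\sup\{\Phi(q):\|\pi(q)-\hat\pi\|\le\delta\}\qquad(\sup\emptyset=0)$$
is within $\epsilon/3$ of $\Phi(p)$.

By (S1) and bisection, a circuit constructible in polynomial time computes a dyadic number in $[0,1]$ within $\epsilon/3$ of $\psi(\hat\pi)$. Let $e_1$ hold with that probability. The total error is at most $\epsilon$.

If $\Phi$ is absolutely stable, (S3) gives the conclusion of Lemma 7 with $\pi(p)=p$. Each copy samples from this distribution directly, so no evidence is needed. ∎

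## 5. The Complexity of Approximate Unit Selection

We start by locating approximate Reverse-MAP.

**Theorem 8.** *Gap-RMAP is $\Sigma_2^p$-hard and belongs to $\mathrm{prMA}^{\mathrm{NP}}$. If $\mathrm{prAM}=\mathrm{prNP}$, it belongs to $\mathrm{pr}\Sigma_2^p$.*

*Proof.* Consider a formula $\exists\mathbf u\,\forall\mathbf v\,\varphi(\mathbf u,\mathbf v)$ with $m\ge2$ universal variables. Let $e_1$ be a fair coin. If $e_1$ holds, let $e_2$ hold with probability $4^{-m}$. Otherwise, let $e_2$ hold when a random $\mathbf v$ falsifies $\varphi$. Then $\Pr(e_1\mid\mathbf u,e_2)$ is $1$ if no $\mathbf v$ falsifies $\varphi(\mathbf u,\cdot)$, and at most $2^{-m}$ otherwise.

For membership, Merlin sends $\mathbf u$. Arthur estimates $\Pr(\mathbf u,\mathbf e_1,\mathbf e_2)$ and $\Pr(\mathbf u,\mathbf e_2)$ to small relative error with an NP oracle (Stockmeyer, 1985). The last claim is proven in Appendix B. ∎

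The hypothesis $\mathrm{prAM}=\mathrm{prNP}$ follows from standard circuit lower bound assumptions (Miltersen and Vinodchandran, 2005). We can now state the classification, whose proof is in Appendices C–E.

**Theorem 9.** *Let $\Phi$ be a score.*

1. *If $\Phi$ is in Class I, then Gap-US$(\Phi)$ is $\mathrm{prMA}$-complete.*
2. *If $\Phi$ is in Class II, then Gap-US$(\Phi)$ and Gap-RMAP reduce to each other.*
3. *If $\Phi$ is in Class III, then Gap-US$(\Phi)$ is $\#\mathrm P$-hard under Turing reductions, even with one unit. So is choosing a nearly optimal unit out of two. If $\Phi$ is discontinuous on $\Delta$, then Gap-US$(\Phi)$ is $\mathrm{prNP}^{\mathrm{PP}}$-complete.*

*All hardness claims hold for a constant gap that depends only on $\Phi$.*

By *approximate MAP*, we mean estimating $\max_{\mathbf u}\Pr(\mathbf u,\mathbf e)$ within a factor $1+\epsilon$, with $1/\epsilon$ in unary.

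**Corollary 10.** *Assume the polynomial hierarchy does not collapse. Under randomized Turing reductions, Gap-US$(\Phi)$ reduces to approximate MAP exactly when $\Phi$ is in Class I. It reduces to Gap-RMAP exactly when $\Phi$ is in Class I or II.*

*Proof.* Theorem 6 gives the reductions to Gap-RMAP. In Class I, use an evidence-free model and give $\mathbf U$ a uniform prior. Then $\Pr(\mathbf u,e_1)$ is a known multiple of $\Psi(p(\mathbf u))$, which gives the reduction to approximate MAP.

Approximate MAP can be solved in randomized polynomial time with an NP oracle (Fremont et al., 2017). Indeed, if there are $N$ units, then $(\sum_{\mathbf u}\Pr(\mathbf u,\mathbf e)^r)^{1/r}$ is within a factor $N^{1/r}$ of the maximum, and approximate counting estimates the sum. A reduction from Class II would thus give $\Sigma_2^p\subseteq\mathrm{BPP}^{\mathrm{NP}}$. This collapses the hierarchy, since the implication $\mathrm{NP}\subseteq\mathrm{BPP}\Rightarrow\mathrm{PH}\subseteq\mathrm{BPP}$ relativizes (Zachos, 1988).

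A reduction from Class III to either problem would put $\mathrm P^{\#\mathrm P}$ in a fixed level of the hierarchy. This collapses it by the theorem of Toda (1991). ∎

In particular, the SAT-based approximation guarantees known for MAP cannot be obtained for the probability of necessity, unless the hierarchy collapses. Finally, the continuity distinction in Theorem 9(3) cannot simply be dropped.

**Proposition 11.** *For $k=3$, the continuous score*
$$\Phi(p)=\frac{(p_1-p_2)^2}{(p_1-p_2)^2+p_1^4}$$
*is in Class III, and Gap-US$(\Phi)$ can be solved in $\mathrm P^{\#\mathrm P}$.*

*Proof.* The score is $0$ when $p_1=p_2=t$. It tends to $1$ when $p_1=t$, $p_2=(1+\sqrt t)\,t$ and $t\to0$. Hence it is in Class III.

It suffices to approximate the maximum of the odds $(p_1-p_2)^2/p_1^4$ to inverse-polynomial relative error. A deterministic algorithm with a $\Sigma_2^p$ oracle computes a dyadic relative approximation $w(\mathbf u)$ of $p_1(\mathbf u)^{-4}$ (Stockmeyer, 1985). After clearing denominators,
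$$\sum_{\mathbf u}\big((p_1(\mathbf u)-p_2(\mathbf u))^2\,w(\mathbf u)\big)^r$$
is a difference of two $\#\mathrm P^{\Sigma_2^p}$ functions. Such functions are computable in polynomial time with a $\#\mathrm P$ oracle (Toda and Watanabe, 1992). For a large enough polynomial $r$, the $r$th root of this sum approximates the maximum. ∎

## 6. Conclusion

We classified approximate unit selection for bounded semialgebraic objective functions by the kind of error that they tolerate. The same property decides whether a function has an approximate objective model, and whether that model needs evidence. The classification separates Reverse-MAP from MAP, and shows that each Class II function carries the full difficulty of Reverse-MAP.

Two questions remain open. We have not determined which continuous scores in Class III are $\mathrm{NP}^{\mathrm{PP}}$-hard. We have also not studied how the order of the smallest objective model depends on the formula of the score.

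## References

S. Aaronson and A. Arkhipov. The computational complexity of linear optics. *Theory of Computing*, 2013.

C. Avin, I. Shpitser, and J. Pearl. Identifiability of path-specific effects. *IJCAI*, 2005.

J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

H. Chan and A. Darwiche. A distance measure for bounding probabilistic belief change. *International Journal of Approximate Reasoning*, 2005.

P. Dagum and M. Luby. Approximating probabilistic inference in Bayesian belief networks is NP-hard. *Artificial Intelligence*, 1993.

L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

D. Fremont, M. Rabe, and S. Seshia. Maximum model counting. *AAAI*, 2017.

S. Goldwasser and M. Sipser. Private coins versus public coins in interactive proof systems. *STOC*, 1986.

Y. Han, L. Hemaspaandra, and T. Thierauf. Threshold computation and cryptographic security. *SIAM Journal on Computing*, 1997.

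H. Huang and A. Darwiche. An algorithm and complexity results for causal unit selection. *CLeaR*, 2023. arXiv:2302.14412.

H. Huang and A. Darwiche. Causal unit selection using tractable arithmetic circuits. arXiv:2404.06681, 2024.

H. Huang and A. Darwiche. On identifying optimal units with partially specified causal models. arXiv:2612.10612, 2026.

G. Imbens and J. Angrist. Identification and estimation of local average treatment effects. *Econometrica*, 1994.

M. Keane and G. O'Brien. A Bernoulli factory. *ACM Transactions on Modeling and Computer Simulation*, 1994.

R. Krasauskas. Toric surface patches. *Advances in Computational Mathematics*, 2002.

A. Li and J. Pearl. Unit selection based on counterfactual logic. *IJCAI*, 2019.

M. Littman, J. Goldsmith, and M. Mundhenk. The computational complexity of probabilistic planning. *JAIR*, 1998.

P. B. Miltersen and N. V. Vinodchandran. Derandomizing Arthur–Merlin games using hitting sets. *Computational Complexity*, 2005.

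G. Morina, K. Łatuszyński, P. Nayar, and A. Wendland. From the Bernoulli factory to a dice enterprise via perfect sampling of Markov chains. *Annals of Applied Probability*, 2022.

E. Mossel and Y. Peres. New coins from old: computing with unknown bias. *Combinatorica*, 2005.

R. O'Donnell and A. C. C. Say. The weakness of CTC qubits and the power of approximate counting. *ACM Transactions on Computation Theory*, 2018.

J. Park and A. Darwiche. Complexity results and approximation strategies for MAP explanations. *JAIR*, 2004.

M. Sipser. A complexity theoretic approach to randomness. *STOC*, 1983.

L. Stockmeyer. On approximation algorithms for #P. *SIAM Journal on Computing*, 1985.

S. Toda. PP is as hard as the polynomial-time hierarchy. *SIAM Journal on Computing*, 1991.

S. Toda and O. Watanabe. Polynomial-time 1-Turing reductions from #PH to #P. *Theoretical Computer Science*, 1992.

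Y. Xue, Z. Li, S. Ermon, C. Gomes, and B. Selman. Solving marginal MAP problems with NP oracles and parity constraints. *NIPS*, 2016.

S. Zachos. Probabilistic quantifiers and games. *Journal of Computer and System Sciences*, 1988.

## Appendix A. Review of Semialgebraic Concepts

We use the following standard facts (Bochnak et al., 1998; van den Dries, 1998). When convenient, we view $\Delta$ as an open subset of $\mathbb R^{k-1}$.

- **(S1)** A set defined from semialgebraic sets by a first-order formula is semialgebraic. Membership of a rational point in a fixed such set is therefore decidable in polynomial time. A nonempty such set contains a point with algebraic coordinates.
- **(S2)** From a semialgebraic family of nonempty sets $W_t$, one can choose a point of $W_t$ as a semialgebraic function of $t$.
- **(S3)** For small $t>0$, a semialgebraic function of $t$ is a convergent Puiseux series. In particular, it is either zero or asymptotic to $ct^\gamma$, with $c\ne0$ and $\gamma$ rational.
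- **(S4)** In a semialgebraic family of functions of one variable, each function is continuous and monotone between a uniformly bounded number of breakpoints.
- **(S5)** A semialgebraic function $f$ on an open set satisfies $F(x,f(x))=0$ for a nonzero polynomial $F$. It is continuous outside the zero set of some nonzero polynomial with rational coefficients.

We need two consequences.

**Lemma 12.** *Let $W_t\subseteq[0,1]^r$ be a semialgebraic family whose members have nonempty interior for all small $t>0$. Given a small enough rational $t$, one can find a rational point of $W_t$ in polynomial time.*

*Proof.* By (S3), there is an integer $M$ such that $W_t$ contains a ball of radius $t^M$ for all small $t$. By (S1), we can test whether a rational box contains the center of such a ball. Starting from $[0,1]^r$, halve all sides and keep a sub-box that passes the test. After $O(\log(1/t))$ steps, the sides are shorter than $t^M$ and every corner lies in $W_t$. ∎

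**Lemma 13.** *Consider a semialgebraic family of nondecreasing functions on $(0,\infty)$, each of which increases by at least a fixed rational $c>0$ between some two arguments. There is an $\eta>0$ such that every member $h$ satisfies $h(2x)\ge h(x)+\eta$ for some $x$.*

*Proof.* Otherwise, for every $\eta>0$, some member satisfies $h(2x)<h(x)+\eta$ for all $x$. Let $\rho(\eta)$ be the infimum of $x''/x'$ over such members and over arguments with $h(x'')-h(x')\ge c$. This function is finite and semialgebraic, so it grows at most polynomially in $1/\eta$ by (S3). But an increase of $c$ needs more than $c/\eta$ doublings, so $\rho(\eta)\ge2^{c/\eta-1}$. This is a contradiction. ∎

## Appendix B. A Normal Form for Reverse-MAP

The next lemma replaces the denominator of Reverse-MAP by a zero test, using the hashing argument of Sipser (1983).

**Lemma 14.** *Fix a rational $\delta>0$. From an instance of Gap-RMAP, one can compute in polynomial time a rational $\theta>0$ and two circuits. Each circuit reads a string $\mathbf w$ and $m$ uniform random bits. Their acceptance probabilities $A(\mathbf w)$ and $B(\mathbf w)$ satisfy:*

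- *in a yes-instance, some $\mathbf w$ has $B(\mathbf w)=0$ and $\theta\le A(\mathbf w)\le(1+\delta)\theta$;*
- *in a no-instance, every $\mathbf w$ has $B(\mathbf w)>0$ or $A(\mathbf w)\le\theta/2$.*

*Proof.* Shrinking the gap to its middle third, assume $0<a<b<1$. Put $\alpha=a/(1-a)$ and $\beta=b/(1-b)$, so $\beta/\alpha\ge1+(b-a)$.

Clear the denominators of the exogenous distributions. This gives circuits with input $\mathbf u$ that accept $N_1(\mathbf u)$ and $N_0(\mathbf u)$ strings of some length $m_0$, where these counts are a common multiple of $\Pr(\mathbf u,\mathbf e_1,\mathbf e_2)$ and $\Pr(\mathbf u,\neg\mathbf e_1,\mathbf e_2)$. By adding unused bits, ensure that every nonzero count is at least $\beta$. A yes-instance then has a unit with $N_1\ge\beta\max(N_0,1)$. In a no-instance, all units have $N_1\le\alpha N_0$.

Choose a polynomially bounded $r$ with $(\beta/\alpha)^r\ge8rm_0$, and put $n=rm_0$. Let $S(\mathbf u)\subseteq\{0,1\}^n$ be the $r$-fold product of the set counted by $N_0$. The string $\mathbf w$ encodes:

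- a unit $\mathbf u$ and an integer $1\le\ell\le n+1$;
- linear maps $\phi_1,\dots,\phi_n:\mathbb F_2^n\to\mathbb F_2^\ell$;
- an integer $0\le j\le J$, where $J$ is a power of two chosen below.

Invalid encodings are read as a fixed valid one.

The second circuit draws $x,y_1,\dots,y_n\in\{0,1\}^n$. It accepts if all of them lie in $S(\mathbf u)$, and $y_i\neq x$ and $\phi_i(y_i)=\phi_i(x)$ for every $i$. Thus $B=0$ exactly when each element of $S(\mathbf u)$ is separated from all the others by some map. One map can isolate at most $2^\ell$ elements, so $B=0$ implies $N_0^r\le n2^\ell$.

Conversely, suppose $N_0^r\le2^{\ell-1}$. A random map fails to isolate a given element with probability less than $1/2$. By a union bound over at most $2^n$ elements, some choice of the $n$ maps gives $B=0$.

The first circuit accepts with probability
$$A=\frac{N_1^r}{2^n}\cdot2^{-\ell}\cdot\frac jJ.$$
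Put $\theta=2^{-n}\beta^r/4$, and take $J\ge1/(\delta\theta)$.

In a no-instance, $B=0$ gives $N_1^r2^{-\ell}\le\alpha^rn\le\beta^r/8$, so $A\le\theta/2$.

In a yes-instance, take the good unit, the least $\ell\ge1$ with $N_0^r\le2^{\ell-1}$, and maps with $B=0$. Then $\max(N_0,1)^r\ge2^{\ell-2}$, so $j=J$ gives $A\ge\theta$. As $j$ decreases to zero, $A$ falls in steps of at most $\delta\theta$. Some $j$ therefore puts $A$ in $[\theta,(1+\delta)\theta]$. ∎

This also completes the proof of Theorem 8. Distinguishing $A\ge\theta$ from $A\le\theta/2$ is in $\mathrm{prAM}$ (Goldwasser and Sipser, 1986). If it is in $\mathrm{prNP}$, we can guess $\mathbf w$ and a certificate, and check $B=0$ with a universal quantifier.

## Appendix C. Proof of Theorem 9(1)

For membership, build the evidence-free model of Theorem 6 with $\epsilon=(b-a)/3$. Merlin sends a unit, and Arthur estimates $\Pr(e_1\mid\mathbf u)$ by sampling.

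For hardness, choose rational $p,q\in\Delta$ and rational thresholds with $\Phi(q)<a<b<\Phi(p)$. This is possible since $\Phi$ is continuous and nonconstant. Given an MA verifier, let the units be Merlin's messages. The sampler runs the verifier, and draws from $p$ if it accepts and from $q$ otherwise.

Amplify the verifier to a small enough constant error. A yes-instance then has a profile so close to $p$ that its score exceeds $b$. In a no-instance, all profiles are so close to $q$ that their scores are below $a$. ∎

## Appendix D. Proof of Theorem 9(2)

Theorem 6 with $\epsilon=(b-a)/3$ reduces Gap-US$(\Phi)$ to Gap-RMAP. For the converse, we find two curves that approach the same boundary point with different scores. We then let the probabilities $A$ and $B$ of Lemma 14 move the profile between them.

**Two monomial curves.** Since $\Phi$ is not uniformly continuous, (S2) gives semialgebraic curves $p(t),q(t)$ in $\Delta$ such that $\|p(t)-q(t)\|\le t$ and $\Phi(p(t))-\Phi(q(t))$ is bounded below by a positive constant. By (S3), both curves converge to a point $z$ of the closed simplex as $t\to0$, and both scores converge. Let $I=\{i:z_i=0\}$.

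After replacing $t$ by a power of $t$, each coordinate has a leading term with a nonnegative integer exponent. By relative stability, we may replace the coordinates by their leading terms, and the coefficients by nearby rationals, while keeping the scores apart. We obtain positive vectors
$$p_i(t)=c_it^{\mu_i},\quad q_i(t)=d_it^{\nu_i}\quad(i\in I),\qquad p_i(t)=q_i(t)=d_i\quad(i\notin I).$$
Here $\mu_i,\nu_i\ge1$ are integers, $c_i,d_i>0$ are rational, and $\sum_{i\notin I}d_i=1$. For some rationals $y_-<y_+$ and $t^*>0$,
$$\Phi(q(t))\le y_-\quad\text{and}\quad\Phi(p(t))\ge y_+\qquad(0<t\le t^*).\tag{1}$$

**A sharp transition.** Fix an integer $M>\max_i\mu_i$. For $x\ge0$, let $g_t(x)$ have coordinates $x\,p_i(t)+q_i(t^M)$ on $I$, and $d_i$ elsewhere. Then $g_t(0)=q(t^M)$, and the coordinatewise ratio of $g_t(1)$ to $p(t)$ tends to one as $t\to0$. Define
$$h_t(x)=\max\Big(y_-,\ \max_{0\le x'\le\min(x,1)}\Phi(g_t(x'))\Big).$$
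For small $t$, this function is continuous and nondecreasing, with $h_t(0)=y_-$ and $h_t(1)\ge(y_-+y_+)/2$.

Lemma 13 gives a rational $\eta>0$, independent of $t$, and an $x$ with $h_t(2x)\ge h_t(x)+\eta$. Since $h_t(2x)>y_-$, it equals $\Phi(g_t(x_0))$ for some $0<x_0\le\min(2x,1)$. Hence $\Phi(g_t(x_0))\ge h_t(x_0/2)+\eta$. By continuity, the pairs $(x_0,a_0)\in[0,1]^2$ with
$$h_t(x_0/2)<a_0\qquad\text{and}\qquad\Phi(g_t(x_0))>a_0+\eta/2\tag{2}$$
form a set with nonempty interior. Lemma 12 finds a rational such pair from $t$ in polynomial time. Note that $a_0>y_-$.

**The reduction.** Fix a rational $0<\delta\le1$ with $\omega(3\delta)\le\eta/8$. Fix a rational $0<s\le t^*$ with $\sum_{i\in I}q_i(s)\le\delta/4$. Given an instance of Gap-RMAP, obtain $A,B,\theta,m$ from Lemma 14. Choose a small enough rational $t$, of polynomial bit length, such that
$$p_i(t)/\theta+q_i(t^M)\le\delta\,q_i(s2^{-m})\qquad(i\in I),\tag{3}$$
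and compute $(x_0,a_0)$ satisfying (2). The units are the strings $\mathbf w$. We give $\mathbf w$ the profile $P$ with
$$P_i=q_i(sB)+\frac{x_0A}{\theta}\,p_i(t)+q_i(t^M)\quad(i\in I),\qquad P_i=d_i\Big(1-\sum_{j\in I}P_j\Big)\quad(i\notin I).$$

This profile has a sampler. For $i\in I$, the $P_i$ are polynomials in $A$ and $B$ with nonnegative rational coefficients. By (3), all these coefficients together sum to at most $\delta/2$. The sampler selects at most one term, each with probability equal to its coefficient. It runs the appropriate circuit independently once for each factor $A$ or $B$ of that term. If all runs accept, it outputs the index of the term's polynomial. In all other cases, it outputs $i\notin I$ with probability $d_i$.

All coordinates of $P$ are positive, and $d_i/(1+\delta)\le P_i\le d_i$ for $i\notin I$. We consider three cases.

- If $B>0$, then $B\ge2^{-m}$, so (3) gives $P\approx_\delta q(sB)$. By (1), $\Phi(P)\le a_0+\eta/8$.
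- If $B=0$ and $A\le\theta/2$, then $P\approx_\delta g_t(x)$ for some $x\le x_0/2$. By (2), $\Phi(P)\le a_0+\eta/8$.
- If $B=0$ and $\theta\le A\le(1+\delta)\theta$, then $P\approx_{3\delta}g_t(x_0)$. By (2), $\Phi(P)\ge a_0+3\eta/8$.

Every unit of a no-instance falls in one of the first two cases, and some unit of a yes-instance falls in the third. This is a reduction with the constant gap $\eta/4$. ∎

## Appendix E. Proof of Theorem 9(3)

By (S5), $\Phi$ is continuous on a dense open set $D\subseteq\Delta$ defined by the nonvanishing of a polynomial. By Definition 1, every value of $\Phi$ is a limit of values at nearby points of $D$.

### E.1 Hardness for #P

We recover an exact count by shrinking an interval, as Aaronson and Arkhipov (2013) do for the squared permanent. For $p,q\in\Delta$, write $P(\lambda)=p+\lambda(q-p)$.

**Lemma 15.** *If $\Phi$ is in Class III, there is a rational $\eta>0$ with the following property. Given a small rational $t>0$, one can compute in polynomial time rational $p,q\in\Delta$ and $a$ such that:*

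1. *$|q_i-p_i|<tp_i$ for all $i$;*
2. *$P(\lambda)\in D$ and $\Phi(P(\lambda))<a$ for $0\le\lambda\le1/7$;*
3. *$P(\lambda)\in D$ and $\Phi(P(\lambda))>a+\eta$ for $6/7\le\lambda\le1$.*

*Proof.* These conditions define an open semialgebraic set of triples. By Lemma 12, it suffices to find an $\eta$ for which this set is nonempty for all $0<t\le1$.

Since $\Phi$ is not relatively stable, there is a rational $c>0$ such that every $t$ admits $\bar p,\bar q\in D$ with
$$|\bar q_i-\bar p_i|<(t/2)\,\bar p_i\ \text{ for all } i,\qquad|\Phi(\bar q)-\Phi(\bar p)|>c.$$
Every subsegment of $[\bar p,\bar q]$, in either orientation, satisfies condition 1.

The segment leaves $D$ at a bounded number of points. By (S4), it splits into at most $K$ open intervals inside $D$ on which $\Phi$ is continuous and monotone, where $K$ depends only on $\Phi$. The difference $\Phi(\bar q)-\Phi(\bar p)$ is the sum of the changes along these intervals and the jumps between their one-sided limits. One of these terms exceeds $c'=c/(2K)$ in absolute value.

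If that term is a jump, take a short subsegment centered at the jump and oriented upward. Conditions 2 and 3 then hold for any $\eta\le c'/4$ and a suitable $a$.

Otherwise, parametrize the interval affinely by $(0,1)$ so that $\Phi$ is nondecreasing. Let $h(x)$ be the score at $\sigma(x)=x/(1+x)$. Apply Lemma 13 to the family of all such nondecreasing functions that increase by at least $c'$, indexed by the endpoints of the interval. For a constant $\eta\le c'/4$, it gives an $x$ with $h(2x)\ge h(x)+2\eta$.

Take the subsegment from $\sigma(x/2)$ to $\sigma(4x)$. The points $\sigma(x)$ and $\sigma(2x)$ cut it into three pieces. Adjacent pieces have lengths within a factor of two, because
$$\frac{\sigma(4x)-\sigma(2x)}{\sigma(2x)-\sigma(x)}=\frac{2(1+x)}{1+4x}\in[1/2,2]\qquad\text{for all }x>0.$$
Each outer piece thus covers at least a seventh of the subsegment, and $a=h(x)+\eta/2$ works. ∎

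Let $A$ be the acceptance probability of a circuit with $m$ input bits, padded so that $m$ is large. Apply Lemma 15 with $t=2^{-m-1}$. By condition 1, $P(\lambda)\in\Delta$ whenever $|\lambda|\le2^{m+1}$.

We maintain an interval $[l,r]$ that contains $A$, starting from $[0,1]$. While $r-l\ge2^{-m}$, put
$$\lambda=\frac{A-l}{r-l},\qquad\lambda_0=\frac{-l}{r-l},\qquad\lambda_1=\frac{1-l}{r-l}.$$
The points $P(\lambda_0)$ and $P(\lambda_1)$ are known distributions. A sampler runs the circuit once, and draws from $P(\lambda_1)$ if it accepts and from $P(\lambda_0)$ otherwise. Its profile is $P(\lambda)$.

Query Gap-US$(\Phi)$ on this single unit with thresholds $a$ and $a+\eta$. The answer "yes" excludes $\lambda\le1/7$, and "no" excludes $\lambda\ge6/7$. This is valid even when the query violates the gap promise, since both ranges are then excluded. We discard a seventh of the interval in either case. After $O(m)$ queries, the interval contains only one multiple of $2^{-m}$, which is $A$.

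For the selection problem, use two units with profiles $P(\lambda)$ and $P(1-\lambda)$, both sampled as above. The second is better by more than $\eta$ if $\lambda\le1/7$, and the first is better by more than $\eta$ if $\lambda\ge6/7$. Any unit within $\eta$ of optimal therefore lets us discard a seventh of the interval.

### E.2 Discontinuous Scores

For membership in $\mathrm{prNP}^{\mathrm{PP}}$, guess a unit, compute its profile exactly with the oracle, and compare its score with $b$ using (S1).

For hardness, let $\Phi$ be discontinuous at $z\in\Delta$. Then $\Phi$ has two different limit values at $z$ along $D$. So there are rationals $a<b$ such that $z$ is in the closure of both open sets
$$D^-=\{p\in D:\Phi(p)<a\},\qquad D^+=\{p\in D:\Phi(p)>b\}.$$

By (S2) and (S3), after reparametrization, some convergent power series $q(t)$ has $q(0)=z$ and lies in $D^-$ for small $t>0$. For some integer $M\ge1$ and all small $t$, its distance from the complement of $D^-$ is at least $2t^M$. Here distances are measured in the hyperplane $\sum_ip_i=1$.

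Truncate the series at degree $M$ and rescale $t$ by a small rational. We obtain a rational $\rho>0$ and a polynomial curve $Q(t)=z+\sum_{j=1}^Mv_jt^j$ such that:

1. the open ball of radius $\rho t^M$ around $Q(t)$ lies in $D^-$ for $0<t\le1$;
2. the coordinates of each $v_j$ sum to zero, and $\sum_j\|v_j\|<\min_iz_i$;
3. $z$ lies in $\Delta$ and in the closure of $D^+$.

These are first-order conditions on $(z,v_1,\dots,v_M)$. By (S1), we may assume that all coordinates are algebraic. They can then be approximated to any number of bits in polynomial time.

We reduce from E-MAJSAT, which is $\mathrm{NP}^{\mathrm{PP}}$-complete (Littman et al., 1998). It asks whether some $\mathbf u$ has $N(\mathbf u)>2^{m-1}$, where $N(\mathbf u)$ counts the strings $\mathbf v\in\{0,1\}^m$ that satisfy a formula $\varphi(\mathbf u,\mathbf v)$. Our units are the pairs $(\mathbf u,n)$ with $2^{m-1}<n\le2^m$. Put $g=(N(\mathbf u)-n)/2^m$. The instance is positive exactly when some unit has $g=0$, and $g\ne0$ implies $2^{-m}\le|g|\le1$.

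Choose $0<\zeta<\rho2^{-2mM}/(M+1)$ of polynomial bit length. By Lemma 12, compute a rational $p^*\in D^+$ within $\zeta$ of $z$. Compute also rational vectors $\tilde v_j$ within $\zeta$ of $v_j$, with coordinates summing to zero. By condition 2, a small enough $\zeta$ ensures $\sum_j\|\tilde v_j\|<\min_ip^*_i$.

The sampler draws independent $\xi_1,\dots,\xi_{2M}\in\{-1,0,1\}$ of mean $g$. Each is the value of $\varphi$ at a random $\mathbf v$, minus a coin of bias $n/2^m$. It then draws a type from the probability vector $p^*+\sum_j\tilde v_j\,\xi_1\cdots\xi_{2j}$. The profile is
$$P=p^*+\sum_{j=1}^M\tilde v_j\,g^{2j}.$$
If $g=0$, then $P=p^*$ has score above $b$. Otherwise,
$$\|P-Q(g^2)\|\le(M+1)\zeta<\rho g^{2M},$$
so $P\in D^-$ has score below $a$. This completes the proof of Theorem 9. ∎
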